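# Transport Catalogs: The Sharp Size–Distortion Law for Minima of Tree and $L_1$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a metric space with $n$ points. An average of dominating trees approximates its transportation norm within a factor $O(\log n)$, and on the planar grid no single $L_1$ norm does better. This paper determines what is gained by taking, for each pair of measures, the minimum over a catalog of $K$ dominating norms. The governing quantity is

$$\Lambda(n,K)=\log\Big(2+\frac{n}{\log(eK)}\Big).$$

Every $X$ has a catalog of $K$ $L_1$ norms with distortion $O(\Lambda)$, and these can be tree norms once $K\ge n^3$. On the Euclidean grid with $n=m^d$ points and fixed $d\ge2$, the optimal distortion has order $\Lambda$ for $L_1$ catalogs and order $m/K+\Lambda$ for tree catalogs, for every $K$. Thus the logarithmic barrier on the grid survives $\exp(n^{1-\varepsilon})$ norms, and bounded distortion requires $\exp(\Omega(n))$ of them.

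The lower bound comes from a Ramsey-type theorem. Suppose the transportation ball of the grid graph is covered by $K$ symmetric convex bodies. Then one of them contains, up to a factor $1+\varepsilon$, the whole ball of an isometric copy of the transportation space of a smaller grid. The side of that grid is a fixed power of $n/\log(eK)$.

## 1 Problem, catalogs, and objective

Let $(X,\rho)$ be a metric space with $n\ge2$ points, and let $\mathscr F(X)$ be the space of real functions on $X$ with sum zero. The transportation norm is

$$\|f\|_{\rm TC}=\min\Big\{\sum_{x,y}a_{xy}\rho(x,y):\ a\ge0,\ f=\sum_{x,y}a_{xy}(\delta_x-\delta_y)\Big\}=\max_{{\rm Lip}(\phi)\le1}\sum_x\phi(x)f(x).$$

For probability measures, $W_1(P,Q)=\|P-Q\|_{\rm TC}$.

A *dominating tree* $T$ has nonnegative edge lengths, a vertex set containing $X$, and path distances at least $\rho$ on $X$. Its transportation norm is

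$$\|f\|_T=\sum_{e\in T}\ell(e)\,|f(A_e)|\ \ge\ \|f\|_{\rm TC},$$

where $A_e$ is the part of $X$ on one side of $e$. This is an example of an *$L_1$ norm*, meaning a norm $f\mapsto\|Af\|_{L_1}$ with $A$ linear.

A *catalog* is a list of norms $\nu_1,\dots,\nu_K$. It has distortion at most $D$ if

$$\|f\|_{\rm TC}\le\min_{j\le K}\nu_j(f)\le D\,\|f\|_{\rm TC}\qquad(f\in\mathscr F(X)).$$

Let $D^{\rm tree}(X,K)$ and $D^{L_1}(X,K)$ be the infimum of $D$ over catalogs of $K$ tree norms and of $K$ $L_1$ norms. Both are nonincreasing in $K$, and $1\le D^{L_1}\le D^{\rm tree}$.

The question comes from the manuscript [9] on minimax estimation of Wasserstein distances. It observes that each instance is exact on some spanning tree (Proposition 6.1), while averages of trees or $L_1$ norms lose a logarithm on the grid (Theorem 6.13 and Corollary 6.14). It therefore proposes an estimator that takes the minimum over a finite tree catalog (Theorem 6.5). The approximation error of the catalog enters the risk bound, but is not estimated. We ask how large a catalog must be before the minimum beats the average, and by how much it then wins.

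Several boundary cases are known. The tree embedding of Fakcharoenphol, Rao and Talwar [10], applied to transport as in [7, 15], gives $D^{L_1}(X,1)\lesssim\log n$. On the planar grid, Naor and Schechtman [19] proved a lower bound of order $\sqrt{\log n}$, and Gartland and Ostrovskii [11] obtained the sharp order $\log n$. The version for higher-dimensional grids, quoted in [9, Lemma 6.12], is due to Gartland, Ostrovskii, Rabani and Young. At the other end, Gordon and Petrov [13] showed that the Lipschitz polytope of a generic metric has $\binom{2n-2}{n-1}$ vertices, so exponentially many trees are exact.

If $f$ is restricted to differences of two point masses, a tree catalog is a *tree cover* [3]. Two trees then give bounded distortion on the planar grid [8]. We know of no earlier study of the trade-off for all measures.

Throughout, $G_m=\{0,\dots,m-1\}^d$ carries the Euclidean metric, with $m,d\ge2$. For a grid edge $e=\{x,x+\mathbf e_a\}$ put $\partial e=\delta_{x+\mathbf e_a}-\delta_x$. Let $\|\cdot\|_{\rm gr}$ be the transportation norm of the graph metric $\|x-y\|_1$. Routing along lattice paths shows that, for every seminorm $\nu$,

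$$\max_e\nu(\partial e)\le D\quad\Longrightarrow\quad\nu\le D\,\|\cdot\|_{\rm gr}\le\sqrt d\,D\,\|\cdot\|_{\rm TC}.\tag{1.1}$$

### 1.1 Summary of the results

With $\Lambda$ as in the abstract, the results are the following.

(i) For every $n$-point metric space, $D^{L_1}(X,K)\lesssim\Lambda(n,K)$. The same bound holds for $D^{\rm tree}(X,K)$ when $K\ge n^3$ (Theorem 2.3).

(ii) For any catalog of $K$ norms on $G_m$, a single member already handles a whole grid of side $L$, provided $m^d\ge C_dL^{3d}\log(eK)$ (Theorem 3.1 and Corollary 3.2).

(iii) For all $m\ge2$ and $K\ge1$ (Theorems 4.2 and 4.4),

$$D^{L_1}(G_m,K)\asymp_d\Lambda(m^d,K),\qquad D^{\rm tree}(G_m,K)\asymp_d\frac mK+\Lambda(m^d,K).$$

(iv) On the grid rescaled to the unit cube, the optimal additive error has order $(\log(eK))^{-1/d}$ as long as $\log(eK)\le c_dm^d$ (Theorem 5.1).

(v) The lower bound extends to expressions built from sums and minima, and to catalogs of nonlinear Lipschitz maps into $L_1$ (Corollaries 5.3 and 5.4).

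Tree catalogs on the grid thus have three regimes. The distortion falls like $m/K$ until $K\approx m/\log m$. It then stays of order $\log m$ up to $K=\exp(m^{d-\varepsilon})$. It becomes bounded only when $\log K$ is comparable to $m^d$.

## 2 Catalogs for arbitrary finite metrics

The construction treats a core of about $\log K$ points exactly and attaches the other points to it by a random forest.

### 2.1 Exact catalogs

The first lemma is essentially the count of Gordon and Petrov [13]. We include a volume proof of the form needed here.

**Lemma 2.1 (Exponential exact catalog).** *Every $n$-point metric space has at most $4^{n-1}$ spanning trees, with edge lengths given by $\rho$, such that $\min_T\|f\|_T=\|f\|_{\rm TC}$ for all $f$.*

*Proof.* Fix $\varepsilon>0$. Choose rationally independent costs $c(x,y)$ on ordered pairs of distinct points, with $\rho\le c\le(1+\varepsilon)\rho$. For each $f$, minimize $\sum a_{xy}c(x,y)$ over flows $a\ge0$ representing $f$.

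The support of an optimal flow contains no undirected cycle. Otherwise flow could be pushed around the cycle in either direction, and one direction would lower the cost. Applying this to the average of two optimal flows shows that the optimal flow is unique.

Call an oriented spanning tree *selected* if it is the support of an optimal flow. If no proper nonempty subset of $X$ has $f$-sum zero, the optimal flow for $f$ is supported on a selected tree. Such $f$ are dense, so the selected trees have distortion at most $1+\varepsilon$.

By complementary slackness, every nonnegative flow on a selected tree is optimal. Uniqueness then implies that the simplices

$$\Sigma_T=\Big\{\sum_{(x,y)\in T}a_{xy}(\delta_x-\delta_y):\ a_{xy}>0,\ \sum a_{xy}<1\Big\}$$

of the selected trees are disjoint.

Identify $\mathscr F(X)$ with $\mathbb R^{n-1}$ by deleting one coordinate. The edge vectors of a spanning tree form a basis of $\mathbb Z^{n-1}$, so each $\Sigma_T$ has volume $1/(n-1)!$. All of them lie in the $\ell_1$ ball of radius $2$, whose volume is $4^{n-1}/(n-1)!$. Hence at most $4^{n-1}$ trees are selected.

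There are only finitely many families of spanning trees, so one family works for a sequence $\varepsilon\to0$. □

### 2.2 Core–forest reduction

Let $R\subset X$. A *forest over $R$* is a rooted forest $F$ whose vertex set contains $X$ and whose roots are extra copies of the points of $R$. Each vertex has a position in $X$. Points of $X$ and their copies are positioned at themselves, and the length of an edge is the distance between the positions of its ends.

Let $p(x)\in R$ be the root above $x$, and let $A_e$ be the set of points of $X$ below $e$. Define

$$\nu_F(f)=\sum_{e\in F}\ell(e)|f(A_e)|+\|p_\#f\|_{{\rm TC}(R)},\qquad\rho_F(x,y)=\nu_F(\delta_x-\delta_y).$$

Thus $\rho_F$ is the path distance after each pair of roots is joined directly.

Graphs made of a core and a forest are Mądry's $j$-trees [17]. The next proof uses a density net [6] as the core, and stops the random decomposition of [5, 10] at a radius that depends on the point. A related local $O(\log t)$ bound was proved by Abraham, Bartal and Neiman [1].

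**Lemma 2.2 (Random forest over a small core).** *For every integer $2\le t\le n$ there are a set $R$ with $|R|\le n/t$ and a random forest $F$ over $R$ such that*

$$\mathbb E\,\rho_F(x,y)\le C\log t\cdot\rho(x,y)\qquad(x,y\in X),$$

*where $C$ is an absolute constant.*

*Proof.* Let $s(x)>0$ be the least radius at which the closed ball about $x$ contains at least $t$ points. The function $s$ is $1$-Lipschitz. Scan $X$ in order of increasing $s$, and put $x$ in $R$ if $B(x,s(x))$ is disjoint from the balls already chosen. Then $|R|\le n/t$ and $\rho(x,R)\le2s(x)$ for every $x$.

Choose a uniform ordering of $X$ and an independent uniform $\beta\in[0,1)$. Put $u_i=2^{i+\beta}$. Let $c_i(x)$ be the first point of $B(x,u_i)$, and let

$$I(x)=\max\{i:\ u_i\le s(x)/4\}.$$

Fix $i_0$ with $2^{i_0+3}$ below the smallest distance in $X$. Then $c_{i_0}(x)=x$ and $I(x)\ge i_0$. For $i_0\le i\le I(x)$, create the vertex

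$$[x]_i=\big(i;\ c_i(x),c_{i+1}(x),\dots,c_{I(x)}(x)\big),$$

positioned at $c_i(x)$. Equal labels denote the same vertex, and $[x]_{i_0}$ is identified with $x$. The parent of $[x]_i$ is $[x]_{i+1}$ when $i<I(x)$. The parent of $[x]_{I(x)}$ is the root nearest to $c_{I(x)}(x)$, with a fixed rule for ties. Each label determines its parent, so this is a forest over $R$.

The path from $x$ to $[x]_i$ has length at most $3u_i$. The path from $x$ to its root has length at most $4u_{I(x)}+2s(x)\le3s(x)$. Writing $\delta=\rho(x,y)>0$, we obtain

$$\rho_F(x,y)\le6s(x)+6s(y)+\delta\le12s(x)+7\delta.$$

This is at most $55\delta$ if $\delta\ge s(x)/4$. Assume from now on that $\delta<s(x)/4$, so that $\rho_F(x,y)\le14s(x)$.

The event $I(x)\ne I(y)$ has probability at most $|\log_2(s(x)/s(y))|\le2\delta/s(x)$. It contributes at most $28\delta$ to the expectation.

Suppose $I(x)=I(y)$, and let $i\le I(x)$ be the largest index with $c_i(x)\ne c_i(y)$. If $i<I(x)$, then $[x]_{i+1}=[y]_{i+1}$ and $\rho_F(x,y)\le12u_i$. If $i=I(x)$, then $\rho_F(x,y)\le14s(x)\le112u_i$. Therefore

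$$\mathbb E\,\rho_F(x,y)\le28\delta+112\,\mathbb E\sum_{i\le I(x)}u_i\mathbf 1\{c_i(x)\ne c_i(y)\}.$$

List $X$ as $z_1,z_2,\dots$ so that $a_j=\min\{\rho(z_j,x),\rho(z_j,y)\}$ is nondecreasing. If $c_i(x)\ne c_i(y)$, then the first point $z_j$ of $B(x,u_i)\cup B(y,u_i)$ lies in only one of the two balls. Hence $a_j\le u_i<a_j+\delta$, and $z_j$ precedes $z_1,\dots,z_{j-1}$ in the random order. The latter event has probability $1/j$ and is independent of $\beta$.

If also $i\le I(x)$, then $z_1,\dots,z_j$ lie within distance $s(x)/4+\delta<s(x)$ of $x$, so $j<t$. Finally,

$$\mathbb E\sum_{i\in\mathbb Z}u_i\mathbf 1\{a_j\le u_i<a_j+\delta\}=\int_{\mathbb R}2^v\,\mathbf 1\{a_j\le2^v<a_j+\delta\}\,dv=\frac{\delta}{\log2}.$$

Summing $1/j$ over $j<t$ completes the proof. □

### 2.3 The universal upper law

**Theorem 2.3 (Universal catalog bound).** *There is an absolute constant $C$ such that every $n$-point metric space satisfies*

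$$D^{L_1}(X,K)\le C\Lambda(n,K)\quad(K\ge1),\qquad D^{\rm tree}(X,K)\le C\Lambda(n,K)\quad(K\ge n^3).$$

*Moreover, $D^{\rm tree}(X,K)=1$ for $K\ge4^{n-1}$.*

*Proof.* The last assertion is Lemma 2.1.

Fix $t$, and take $R$ and $F$ from Lemma 2.2. The random forest has finitely many outcomes. By Carathéodory's theorem, the vector $\mathbb E\rho_F\in\mathbb R^{\binom n2}$ is a convex combination $\sum_F\lambda_F\rho_F$ of at most $n^2$ outcomes. The seminorm $\sum_F\lambda_F\nu_F$ is at most $C\log t\cdot\rho(x,y)$ on each $\delta_x-\delta_y$. Hence

$$\sum_F\lambda_F\nu_F(f)\le C\log t\,\|f\|_{\rm TC}\qquad(f\in\mathscr F(X)).\tag{2.1}$$

Let $T$ range over the exact catalog of $R$ from Lemma 2.1. Each $F\cup T$ is a dominating tree, by the triangle inequality for positions. The formula for tree norms gives $\min_T\|f\|_{F\cup T}=\nu_F(f)$. By (2.1), these at most $n^24^{|R|-1}$ trees have distortion at most $C\log t$.

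Suppose $K\ge n^3$, and put $r=1+\lfloor\log_4(K/n^2)\rfloor\gtrsim\log(eK)$. If $r\ge n$, use Lemma 2.1. Otherwise take $t=\lceil n/r\rceil$. Then $|R|\le r$, the catalog has at most $K$ members, and $\log t\lesssim\Lambda(n,K)$.

If $K<n^3$, then $\Lambda(n,K)\gtrsim\log n$. Take $t=n$. Now $|R|=1$, so the left side of (2.1) is a single dominating $L_1$ norm with distortion $O(\log n)$. □

## 3 Convex indivisibility of the grid transportation ball

A catalog may use different members on different instances, so a non-embedding theorem for one norm does not apply to it directly. The pigeonhole principle only gives a member that is good on a $1/K$ fraction of the instances, and this fraction can be exponentially small. We show that, for a suitable random instance, even such a member is good on an entire isometric copy of a smaller transportation space.

### 3.1 The random instance

Fix $\varepsilon\in(0,1]$ and an integer $L\ge2$. Put

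$$\theta=\varepsilon/7,\qquad M=\lceil dL/\theta\rceil,\qquad k=\lfloor m/(2M)\rfloor^d.$$

Choose distinct points $z_1,\dots,z_k\in2M\mathbb Z^d$ with $z_i+G_{2M}\subset G_m$. Let $\Omega=\mathbb Z_M^d\times\mathbb Z_d$, and represent $\mathbb Z_M^d$ by $G_M$. For $(x,a)\in\Omega$ set

$$v_i(x,a)=\delta_{z_i+x+\mathbf e_a}-\delta_{z_i+x}.$$

Let $\omega$ be uniform on $\Omega^k$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^k$. The random instance is

$$\xi=\sum_{i=1}^kg_i\,v_i(\omega_i).$$

It consists of one weighted unit edge in each box. These edges are disjoint, and $\|\xi\|_{\rm TC}\le\|\xi\|_{\rm gr}\le\|g\|_1$.

We use four standard facts. For $S\subset\{1,\dots,k\}$, let $\gamma_S$ be the standard Gaussian measure on $\mathbb R^S$, and let $\gamma$ be the one on $\mathbb R^k$. Put $\kappa=\sqrt{2/\pi}$.

(a) By Gaussian concentration, $\gamma_S\{g:\ |\,\|g\|_1-\kappa|S|\,|>\theta\kappa k\}\le2e^{-\theta^2k/\pi}$.

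(b) For nonempty $A\subset\Omega^k$, the Hamming distance satisfies $\mathbb E\,{\rm dist}(\omega,A)\le\sqrt{(k/2)\log(1/\mathbb P(A))}$. This is McDiarmid's inequality [18] applied to the event ${\rm dist}(\omega,A)=0$.

(c) If $\mathcal K\subset\mathbb R^k$ is closed, convex and symmetric, then $\gamma_S(\mathcal K\cap\mathbb R^S)\ge\gamma(\mathcal K)$. Indeed, the $\gamma_S$-measure of a parallel section is an even log-concave function of the offset [20], so it is largest at zero.

(d) Closed symmetric convex sets satisfy $\gamma_S(\bigcap_j\mathcal K_j)\ge\prod_j\gamma_S(\mathcal K_j)$. This is Royen's Gaussian correlation inequality [22].

### 3.2 From a rare event to a whole subspace

**Theorem 3.1 (Isometric copy from a small-ball event).** *There is a constant $C_{d,\varepsilon}$ with the following property. Let $r\ge1$ and $m^d\ge C_{d,\varepsilon}L^{3d}r$. Let $\nu$ be any seminorm on $\mathscr F(G_m)$ such that*

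$$\mathbb P\{\nu(\xi)\le\|g\|_1\}\ge e^{-r}.$$

*Then there is a linear map $U:\mathscr F(G_L)\to\mathscr F(G_m)$ that preserves both $\|\cdot\|_{\rm TC}$ and $\|\cdot\|_{\rm gr}$ and satisfies*

$$\nu(Uf)\le(1+\varepsilon)\|f\|_{\rm gr}\qquad(f\in\mathscr F(G_L)).$$

The map $U$ places a copy of $f$ in most of the boxes, with a different position and weight in each. The positions are found by concentration of measure, in the spirit of Gromov and Milman [14]. The weights are found in an intersection of symmetric convex sets, as in the Gaussian method for vector balancing [12].

*Proof.* The grid $G_L$ has at most $q=dL^d$ edges. Choose $C_{d,\varepsilon}$ so large that $k\ge13q^2r/\theta^2$. Then

$$2e^{-\theta^2k/\pi}<e^{-3qr},\qquad q\sqrt{3kr/2}\le\theta k.\tag{3.1}$$

*Good edge patterns.* Put $\tau=(1+\theta)\kappa k$. For $\omega\in\Omega^k$, define the closed symmetric convex set

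$$\mathcal K(\omega)=\Big\{g\in\mathbb R^k:\ \nu\Big(\sum_ig_iv_i(\omega_i)\Big)\le\tau\Big\}.$$

By the hypothesis, (a) and (3.1), we have $\mathbb E\,\gamma(\mathcal K(\omega))\ge e^{-r}/2$. Let

$$A=\{\omega:\ \gamma(\mathcal K(\omega))\ge e^{-r}/4\}.$$

Then $\mathbb P(A)\ge e^{-r}/4\ge e^{-3r}$. By (b), a uniform pattern has expected distance at most $\sqrt{3kr/2}$ from $A$.

*Choice of positions.* Let $\sigma$ be the cyclic permutation of coordinates with $\sigma\mathbf e_a=\mathbf e_{a+1}$. Choose $(y_i,b_i)\in\Omega$ independently and uniformly. For an edge $e=\{x,x+\mathbf e_a\}$ of $G_L$, define $\omega^e\in\Omega^k$ by

$$\omega^e_i=\big(y_i+\sigma^{b_i}x\ \ ({\rm mod}\ M),\ \ a+b_i\big).$$

The patterns $\omega^e$ are dependent, but each is uniform on $\Omega^k$.

Say that $i$ *wraps* if some coordinate of $y_i$ exceeds $M-L$. This has probability at most $dL/M\le\theta$. If $i$ does not wrap, then

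$$\iota_i(x)=z_i+y_i+\sigma^{b_i}x$$

maps $G_L$ isometrically into $z_i+G_M$, and $(\iota_i)_\#\partial e=v_i(\omega_i^e)$ for every edge $e$.

By (3.1), the expectation of

$$\#\{i:\ i\text{ wraps}\}+\sum_e{\rm dist}(\omega^e,A)$$

is at most $2\theta k$. Fix a realization for which this quantity is at most $2\theta k$. For each $e$, choose a pattern $\tilde\omega^e\in A$ nearest to $\omega^e$. Let $S$ be the set of indices $i$ that do not wrap and satisfy $\omega^e_i=\tilde\omega^e_i$ for every $e$. Then $|S|\ge(1-2\theta)k$.

*Choice of weights.* Put $\mathcal K_e=\mathcal K(\tilde\omega^e)\cap\mathbb R^S$. The definition of $S$ gives

$$\mathcal K_e=\Big\{w\in\mathbb R^S:\ \nu\Big(\sum_{i\in S}w_i\,(\iota_i)_\#\partial e\Big)\le\tau\Big\}.$$

By (c), $\gamma_S(\mathcal K_e)\ge e^{-3r}$. By (d), $\gamma_S(\bigcap_e\mathcal K_e)\ge e^{-3qr}$. By (3.1), this exceeds the exceptional probability in (a). There is therefore one vector $w\in\bigcap_e\mathcal K_e$ with

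$$\|w\|_1\ge\kappa|S|-\theta\kappa k\ge(1-3\theta)\kappa k.$$

Define

$$Uf=\frac1{\|w\|_1}\sum_{i\in S}w_i\,(\iota_i)_\#f.$$

Every edge of $G_L$ satisfies $\nu(U\partial e)\le(1+\theta)/(1-3\theta)\le1+\varepsilon$. The required bound on $\nu(Uf)$ follows from (1.1).

*Isometry.* Work with either ground metric. The triangle inequality gives $\|Uf\|\le\|f\|$.

Conversely, let $\phi$ be a $1$-Lipschitz function on $G_L$ with $\sum\phi f=\|f\|$. The diameter of $G_L$ is at most $M$, so after adding a constant we may assume $|\phi|\le M/2$. Distinct copies $\iota_i(G_L)$ are more than $M$ apart. Hence the function equal to ${\rm sign}(w_i)\,\phi\circ\iota_i^{-1}$ on the $i$-th copy is $1$-Lipschitz on their union. Extend it to a $1$-Lipschitz function on $G_m$. Its pairing with $Uf$ is $\|f\|$, so $\|Uf\|\ge\|f\|$. □

From now on, write $C_0=C_{d,1}$.

**Corollary 3.2 (Convex covers and arbitrary catalogs).**

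(i) *Suppose $m^d\ge C_{d,\varepsilon}L^{3d}\log(eK)$, and $K$ symmetric convex bodies cover the unit ball of $(\mathscr F(G_m),\|\cdot\|_{\rm gr})$. Then one of them contains $(1+\varepsilon)^{-1}$ times the unit ball of a subspace isometric to $(\mathscr F(G_L),\|\cdot\|_{\rm gr})$.*

(ii) *Suppose $m^d\ge C_0L^{3d}\log(eK)$, and $\nu_1,\dots,\nu_K$ is any catalog on $G_m$ with distortion at most $D$. Then some $j$ and some linear map $U$ satisfy*

$$\|f\|_{\rm TC}\le\nu_j(Uf)\le2\sqrt d\,D\,\|f\|_{\rm TC}\qquad(f\in\mathscr F(G_L)).$$

*Proof.* In (i), one of the bodies contains $\xi/\|g\|_1$ with probability at least $1/K$. Apply Theorem 3.1 to its gauge, with $r=\log(eK)$.

In (ii), some $j$ satisfies $\mathbb P\{\nu_j(\xi)\le D\|g\|_1\}\ge1/K$. Apply Theorem 3.1 to $\nu_j/D$ with $\varepsilon=1$. The upper estimate follows from (1.1). The lower estimate is $\nu_j(Uf)\ge\|Uf\|_{\rm TC}=\|f\|_{\rm TC}$. □

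Part (ii) places no restriction on the norms. Any lower bound for linear embeddings of grid transportation spaces into a class of normed spaces therefore passes to catalogs from that class.

## 4 Sharp laws on the Euclidean grid

### 4.1 Catalogs of $L_1$ norms

We use the following known result. The planar case is in [11]. Higher dimensions follow by restricting to a face; see also [9, Lemma 6.12].

**Theorem 4.1 (Gartland–Ostrovskii).** *There is $c_0>0$ such that $D^{L_1}(G_L,1)\ge c_0\log L$ for all $L,d\ge2$.*

**Theorem 4.2 (Size–distortion law for $L_1$ catalogs).** *For all $m,d\ge2$ and $K\ge1$,*

$$D^{L_1}(G_m,K)\asymp_d\log\Big(2+\frac{m^d}{\log(eK)}\Big).$$

*Proof.* The upper bound is Theorem 2.3. For the lower bound, put

$$L=\Big\lfloor\Big(\frac{m^d}{C_0\log(eK)}\Big)^{1/(3d)}\Big\rfloor.$$

If $L<2$, then $\Lambda(m^d,K)\lesssim_d1$ and there is nothing to prove. Otherwise apply Corollary 3.2(ii) to an $L_1$ catalog of distortion $D$. The composition $\nu_j\circ U$ is an $L_1$ norm on $\mathscr F(G_L)$. Theorem 4.1 gives

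$$2\sqrt d\,D\ge c_0\log L\gtrsim_d\Lambda(m^d,K).\qquad\square$$

### 4.2 Catalogs of trees

An $L_1$ norm can average many trees, so small tree catalogs face a further obstruction. We use Ball's plank theorem [2]: given $K$ functionals of norm one on a finite-dimensional real normed space, there is a point of the unit ball at which all of them have absolute value at least $1/K$.

**Proposition 4.3 (Small tree catalogs).** *For all $K\ge1$,*

$$\frac{m-1}K\le D^{\rm tree}(G_m,K)\lesssim_d\frac mK+\log m.$$

*Proof.* We first show that every dominating tree stretches some grid edge to length at least $m-1$. This is the familiar cycle obstruction; compare [21].

In a square face of $G_m$, the corners $(0,0)$, $(m-1,0)$ and $(0,m-1)$ divide the boundary into three arcs: the bottom side, the left side, and the other two sides together. Let $o$ be the vertex common to the three tree paths between these corners. Along each arc, the tree path between some two consecutive grid points passes through $o$.

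If all grid edges have tree length at most $s$, each arc therefore contains a point within tree distance $s/2$ of $o$. These three points are pairwise within Euclidean distance $s$. The point on the third arc has a coordinate equal to $m-1$, and one of the other two points has that coordinate equal to $0$. Thus $s\ge m-1$.

Now let $T_1,\dots,T_K$ be dominating trees. Let $\phi_j$ be the $T_j$-distance from one end of such an edge. Then $|\sum\phi_jf|\le\|f\|_{T_j}$, while $\phi_j$ has norm at least $m-1$ as a functional on $(\mathscr F(G_m),\|\cdot\|_{\rm TC})$. The plank theorem gives $f$ with $\|f\|_{\rm TC}\le1$ and $\|f\|_{T_j}\ge(m-1)/K$ for every $j$.

For the upper bound we use shifted quadtrees, as in [15]. Let $J$ be the least integer with $2^J\ge m$. For a shift $s\in\{0,\dots,K-1\}$ and $0\le j\le J$, partition $G_m$ by the cubes

$$2^j\big(z+[0,1)^d\big)-(s,\dots,s),\qquad z\in\mathbb Z^d.$$

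Join each level-$j$ cell to its parent by an edge of length $\sqrt d\,2^j$, giving all level-$J$ cells a common parent. If $j$ is the highest level separating two points, their tree distance is at least $\sqrt d\,2^{j+1}$ and their Euclidean distance is at most this number. So the tree dominates.

The edge $\{x,x+\mathbf e_a\}$ is cut at level $j$ exactly when $2^j$ divides $x_a+s+1$. This occurs for at most $K2^{-j}+1$ shifts. Its average length over the $K$ trees is therefore at most

$$2\sqrt d\sum_{j=0}^J\Big(1+\frac{2^j}K\Big)\lesssim_d\log m+\frac mK.$$

Apply (1.1) to the average of the tree norms, which bounds their minimum. □

**Theorem 4.4 (Size–distortion law for tree catalogs).** *For all $m,d\ge2$ and $K\ge1$,*

$$D^{\rm tree}(G_m,K)\asymp_d\frac mK+\log\Big(2+\frac{m^d}{\log(eK)}\Big).$$

*Proof.* The lower bound combines Theorem 4.2 with Proposition 4.3. If $K\ge m^{3d}$, the upper bound is Theorem 2.3. If $K<m^{3d}$, then $\Lambda(m^d,K)\gtrsim\log m$, and Proposition 4.3 applies. □

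## 5 Additive error, min-plus expressions, and nonlinear catalogs

### 5.1 The additive law

The risk bound in [9] involves an additive error. Rescale the grid to $m^{-1}G_m\subset[0,1]^d$, and define

$$\Delta(m,K)=\inf\ \sup_{P,Q}\Big\{\min_{j\le K}\nu_j(P-Q)-W_1(P,Q)\Big\}.$$

The supremum is over probability measures on the rescaled grid. The infimum is over catalogs of $K$ dominating $L_1$ norms, or over catalogs of $K$ dominating trees. The next theorem holds for both choices.

**Theorem 5.1 (Optimal additive error).** *For each $d\ge2$ there is $c_d>0$ such that, whenever $\log(eK)\le c_dm^d$,*

$$\Delta(m,K)\asymp_d\big(\log(eK)\big)^{-1/d}.$$

*Proof.* For the upper bound, put $u=\lfloor(1+\log_4K)^{1/d}\rfloor$ and divide $[0,1]^d$ into $u^d$ equal cubes. Attach each grid point to the center of its cube, and connect the centers by the exact catalog of Lemma 2.1. This gives at most $4^{u^d-1}\le K$ dominating trees.

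The attaching edges contribute at most $\sqrt d/u$. Moving $P$ and $Q$ to the centers changes $W_1$ by at most the same amount. The error is therefore at most $2\sqrt d/u$.

For the lower bound, fix $L=L(d)\ge2$ with $c_0\log L>4\sqrt d$. Put

$$r=\log(eK),\qquad m'=\lceil(C_0L^{3d}r)^{1/d}\rceil.$$

If $c_d$ is small, then $m'\le m$. The rescaled grid then contains $h'G_{m'}$, where $h'=\lfloor m/m'\rfloor/m\ge1/(2m')$.

Suppose some $L_1$ catalog has additive error at most $h'$. Form the random instance $\xi$ on this subgrid, with $\varepsilon=1$. Its edges are disjoint, so $\xi/\|g\|_1=P-Q$ for probability measures with $W_1(P,Q)\le h'$. Hence $\min_j\nu_j(\xi)\le2h'\|g\|_1$.

Theorem 3.1 now applies to some $\nu_j/(2h')$. It yields an $L_1$ norm $f\mapsto\nu_j(Uf)/h'$ on $\mathscr F(G_L)$ with distortion at most $4\sqrt d$. This contradicts Theorem 4.1. Thus $\Delta(m,K)\ge h'\gtrsim_dr^{-1/d}$. □

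**Remark 5.2 (The critical grid).** For sample size $N$, the critical grid of [9] has $m^d\asymp N\log N$. The catalog criterion [9, Corollary 6.6] asks for additive error at most $A/m$. By Theorem 5.1, this can hold for all pairs of laws on the grid only if

$$\log(eK)\gtrsim_{A,d}N\log N.$$

The conclusion is unchanged if hierarchical trees are replaced by arbitrary dominating $L_1$ norms. This limits the catalog method; it is not a minimax lower bound for other estimators.

### 5.2 Wider classes of surrogates

In the next statement, the individual terms need not dominate the transportation norm.

**Corollary 5.3 (Number of minimum operations).** *Let $\Phi$ be built from $L_1$ seminorms on $\mathscr F(G_m)$ using any finite number of sums and positive scalar multiples, together with $s$ binary minima. Intermediate results may be reused. If $\|\cdot\|_{\rm TC}\le\Phi\le D\|\cdot\|_{\rm TC}$, then*

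$$s+1\ge m^de^{-C_dD}.$$

*Proof.* Selecting one argument at each minimum turns $\Phi$ into an $L_1$ seminorm. All operations are monotone, so each of these $2^s$ seminorms is at least $\Phi$. At any given $f$, one of them equals $\Phi(f)$. They therefore form a catalog of distortion at most $D$, and Theorem 4.2 applies with $K=2^s$. □

**Corollary 5.4 (Nonlinear Lipschitz catalogs).** *Let $\Psi_1,\dots,\Psi_K$ be Lipschitz maps from the probability measures on $G_m$ into $L_1$, with arbitrary Lipschitz constants. Suppose that, for all $P,Q$,*

$$W_1(P,Q)\le\min_j\|\Psi_j(P)-\Psi_j(Q)\|_{L_1}\le D\,W_1(P,Q).$$

*Then $D\gtrsim_d\Lambda(m^d,K)$.*

*Proof.* By Kirchheim's metric differentiation theorem [16], at almost every interior point $P$ of the simplex there are seminorms $\nu_1,\dots,\nu_K$ such that

$$\lim_{s\downarrow0}s^{-1}\|\Psi_j(P+sf)-\Psi_j(P+sf')\|_{L_1}=\nu_j(f-f')\qquad(f,f'\in\mathscr F(G_m)).$$

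They form a catalog of distortion at most $D$. Each kernel $\nu_j(f-f')$ is a pointwise limit of $L_1$ distances, so it is conditionally negative definite. A finite-dimensional norm with this property is an $L_1$ norm [4]. Now apply Theorem 4.2. □

## 6 Remaining questions

Three questions are left open. The first is whether the factor $L^{3d}$ in Theorem 3.1 can be lowered to $L^d$. This does not affect the logarithmic laws above, but it matters for target spaces with polynomial distortion.

The second concerns the trees in Theorem 2.3, whose cores are not hierarchical. We do not know whether ultrametrics attain the same bound.

The third is whether the Lipschitz assumption in Corollary 5.4 can be removed. Differentiation gives no information about catalogs of discontinuous maps.
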